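\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{The Optimal Gain from Symmetry in Feature Learning:\\
Statistical and Computational Limits for Multi-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

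\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a known symmetry saves in feature learning when the choice of algorithm is left free. The teacher is a two-layer network with Gaussian inputs in $\R^d$ and noisy labels, whose $r=d^\delta$ neurons form an orbit of a finite group $G$. The learner knows the action of a subgroup $H$. With unlimited computation, $\Theta(rd/|H|)$ samples are necessary and sufficient. For $\delta<1/2$ and generic polynomial links with information exponent $p\ge3$, a polynomial-time algorithm recovers every neuron from $\widetilde O(r^2d/|H|)$ samples, and estimators of low degree in the labels need that many to correlate with even one. The computational thresholds with and without the full symmetry are therefore $rd$ and $r^2d$ for every such $p$, whereas the rates known for online SGD are $d^{p-1}$ and $rd^{p-1}$. For orthonormal orbits we also find the computational threshold of subspace recovery for every polynomial link with $p\ge2$, and for all $\delta<1$ when the link is even. It equals $r^{\gamma_\ast}d/|H|$, with an explicit exponent $\gamma_\ast$ that does not depend on $H$. In each case the gain from symmetry is a factor $|H|$, and data augmentation attains it. The computational lower bounds rest on a bound for the joint cumulants of an orbit rotated by a random matrix commuting with $H$.
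\end{abstract}

\begingroup\small\tableofcontents\endgroup

\section{Introduction}

A learner that knows a symmetry of its task can share weights, or it can enlarge its data set with transformed inputs. Either way, each observation is made to count several times. For kernel methods the resulting gain is well understood and is governed by the size of the group \citep{mei,bietti,tahmasebi}. Much less is known when the features themselves must be learned.

\citet{waber} recently studied a two-layer teacher whose $r$ neurons are cyclic shifts of one vector in $\R^d$. When the link has information exponent $p\ge3$, they proved that online SGD needs $\widetilde\Theta(d^{p-1})$ samples with weight sharing or augmentation, and $\widetilde\Theta(rd^{p-1})$ without. Their lower bounds concern one loss and prescribed step sizes, so they leave open whether the factor $r$ belongs to the problem or to the algorithm. A better agnostic learner might discover the symmetry in the data, and a better symmetric learner might exploit it more fully. We ask:
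\begin{quote}
\emph{How many samples does a known symmetry save the best learning algorithm, and does data augmentation achieve this saving?}
\end{quote}

\paragraph{A model with partially known symmetry}
We consider noisy observations of
\[
f(x)=\frac1{\sqrt r}\sum_{g\in G}\sigma(\langle w_g,x\rangle),
\]
where the directions $w_g$ form an orbit of a finite group $G$ of order $r=d^\delta$. The learner knows how a subgroup $H$ acts on the input. The choice $H=G$ gives a symmetry-aware learner, and $H=\{e\}$ an agnostic one.

\paragraph{An $|H|$-fold law}
For $\delta<1/2$ and a generic link with $p\ge3$, the sample complexities are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $H=G$ & $H=\{e\}$ & general $H$\\
\hline
Online SGD \citep{waber} & $\widetilde\Theta(d^{p-1})$ & $\widetilde\Theta(rd^{p-1})$ & \\
Polynomial time / low degree (Theorem~\ref{thm:comp}) & $\widetilde\Theta(rd)$ & $\widetilde\Theta(r^2d)$ & $\widetilde\Theta(r^2d/|H|)$\\
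All estimators (Theorem~\ref{thm:stat}) & $\Theta(d)$ & $\Theta(rd)$ & $\Theta(rd/|H|)$\\
\hline
\end{tabular}
\end{center}
In the middle row, the upper bound is a polynomial-time algorithm. The lower bound holds for all estimators of polylogarithmic degree in the labels, with arbitrary dependence on the inputs.

Since $r^2d\ll d^{2}$, an efficient agnostic learner already outperforms the symmetry-aware SGD of the first row. The factor $r$ nevertheless reappears between optimal learners. Theorem~\ref{thm:sub} shows that this does not depend on the link being generic: the threshold for subspace recovery varies with the link in an intricate way, but $H$ always enters through the factor $1/|H|$.

\paragraph{Proof mechanism}
For the upper bounds, we show that $n$ augmented observations estimate the relevant moments as accurately as $n|H|$ independent ones. For the computational lower bounds, we expand the best low-degree correlation in connected diagrams. Once a diagram is connected, each further observation can attach to only $|H|$ of the $r$ neurons. The sample size and the subgroup thus enter the expansion through the product $n|H|$.

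\section{Setting}

\subsection{Teacher model}
Let $G$ be a group of $r$ orthogonal $d\times d$ matrices with $\tr g=0$ for $g\ne e$. Any group that permutes the coordinates freely qualifies, including the cyclic shifts. Fix a unit vector $w^\ast$ and set
\[
\omega(g)=\langle w^\ast,gw^\ast\rangle,\qquad \eps_\ast=\sum_{g\ne e}|\omega(g)|.
\]

\begin{assumption}[High-dimensional regime]\label{as:scale}
We have $d\to\infty$, $r=d^\delta$ for a fixed $\delta\in(0,1)$, and $\eps_\ast\le(\log d)^{-2}$.
\end{assumption}

A uniformly random $w^\ast$ has $\E\,\omega(g)^2\le2/d$ for $g\neq e$, so it satisfies the assumption with probability $1-o(1)$ when $\delta<1/2$. We call the orbit \emph{orthonormal} if $\eps_\ast=0$, as for a convolution with non-overlapping patches.

\begin{assumption}[Link function]\label{as:link}
The link is a fixed polynomial $\sigma=\sum_{j=p}^Pa_jh_j$ with $p\ge2$ and $a_pa_P\ne0$, where $(h_j)$ are the orthonormal Hermite polynomials.
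\end{assumption}

Both assumptions are in force throughout.

\subsection{Learning procedures}
Fix a subgroup $H\le G$, and let $\mathcal K$ be the group of orthogonal matrices that commute with every element of $H$.

\begin{definition}[Learning with known subgroup $H$]
Draw $O$ from the Haar measure on $\mathcal K$ and set $w_g=Ogw^\ast$. The learner knows $\sigma$, $r$ and $H$, and observes
\[
x_i\sim\mathcal N(0,\Id_d),\qquad y_i=f(x_i)+\tau\xi_i,\qquad 1\le i\le n.
\]
Here $\xi_i\sim\mathcal N(0,1)$, the noise level $\tau>0$ is fixed, and all draws are independent.
\end{definition}

Note that $hw_g=w_{hg}$ for $h\in H$, and that $\langle w_k,w_l\rangle=\omega(k^{-1}l)$. The rotation $O$ hides the symmetries outside $H$. Our lower bounds hold even if the learner is also given $G$ and $w^\ast$. For $H=G$ and uniform $w^\ast$, the rotation does not change the law of the teacher.

If a learner is $\mathcal K$-equivariant, its performance does not depend on $O$. Our lower bounds then apply to every fixed teacher. This covers gradient training from isotropic initialization with $H$-tied weights or $H$-augmentation, for any loss and step size. The tied and augmented procedures of \citet{waber} correspond to $H=G$, and their untied procedure to $H=\{e\}$.

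\begin{definition}[Low-degree estimator]
An estimator with values in a Hilbert space has \emph{degree $D$} if it is a polynomial of total degree at most $D$ in $(y_1,\dots,y_n)$. Its coefficients may be arbitrary functions of $(x_1,\dots,x_n)$ and of independent randomness.
\end{definition}

\paragraph{Notation}
Let $W$ be the $d\times r$ matrix with columns $w_g$, so that $\|W^\top W-\Id\|_\op\le\eps_\ast$. Let $Q$ be the orthogonal projector onto its range, and put
\[
N=n|H|,\qquad T_j=\sum_{g\in G}w_g^{\otimes j},\qquad s=T_1/\|T_1\|.
\]
The Hermite tensor $\He_j(x)$ satisfies $\langle\He_j(x),u^{\otimes j}\rangle=\sqrt{j!}\,h_j(\langle u,x\rangle)$ for unit $u$. We use the identities
\[
\E[F(x)\He_j(x)]=\E\nabla^jF(x),\qquad \E\,\He_j(x+u)=u^{\otimes j},
\]
and the bound $\E\langle A,\He_j(x)\rangle^2\le j!\|A\|_\F^2$. Square brackets denote tensor contraction. \emph{Hypercontractivity} refers to the inequality $\|F\|_{L^q}\le(q-1)^{k/2}\|F\|_{L^2}$, $q\ge2$, for a scalar or vector Gaussian polynomial of degree $k$. Constants $c,C>0$ may change from line to line. They depend on fixed parameters such as $\sigma,\tau,\delta$, but never on $G$, $H$ or $w^\ast$. All statements are for large $d$.

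\section{Main results}

\subsection{Directional recovery}

\begin{definition}[Recovery]
A list of at most $d^{O(1)}$ unit vectors achieves \emph{weak recovery at level $\rho$} if one of them satisfies $|\langle u,w_g\rangle|\ge\rho$ for some $g$. A list of $r$ unit vectors achieves \emph{full recovery with error $\rho$} if it can be indexed by $G$ so that $\|\widehat w_g-w_g\|\le\rho$ for all $g$, up to signs when $\sigma$ is even.
\end{definition}

\begin{theorem}[Statistical sample complexity]\label{thm:stat}
Suppose that $P\ge3$, and fix $\rho\in(0,1)$.
\begin{enumerate}
\item[\textup{(i)}] If $n\ge Crd/|H|$, some estimator achieves full recovery with error $\rho$ with probability $1-o(1)$.
\item[\textup{(ii)}] If $n\le c\,rd/|H|$, every estimator achieves weak recovery at level $\rho$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

Thus no algorithm can avoid the cost of the symmetries it was not told about. The next theorem shows that the same factor $|H|$ governs efficient learning.

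\begin{theorem}[Computational sample complexity]\label{thm:comp}
Suppose that $\delta<1/2$. Let $\ell=1$ if $p=2$, and $\ell=2$ if $p\ge3$.
\begin{enumerate}
\item[\textup{(i)}] Assume that
\begin{equation}\label{eq:generic}
\E[\sigma^\ell h_2]\ne0,\qquad\E[\sigma^\ell h_4]\ne0 .
\end{equation}
If $n\ge r^\ell d(\log d)^C/|H|$, a polynomial-time algorithm achieves full recovery with error $o(1)$ and outputs $\widehat f$ with $\|\widehat f-f\|_{L^2}=o(1)$, with probability $1-o(1)$.
\item[\textup{(ii)}] Let $\sigma$ be any link with $p\ge3$. If $1\le D\le d^c$ and
\[
n\le\frac{r^2d}{|H|\,(2D)^C},
\]
then all degree-$D$ estimators $\widehat u$, $\widehat Q$, $\widehat f$ of a direction, of the projector and of the teacher satisfy
\begin{gather*}
\E\sum_{g\in G}\langle\widehat u,w_g\rangle^4\le\frac Cr\bigl(\E\|\widehat u\|^8\bigr)^{1/2},\\
\E\|\widehat Q-Q\|_\F^2\ge(1-o(1))\,r,\qquad
\E\|\widehat f-f\|_{L^2}^2\ge\|f\|_{L^2}^2-\frac{C}{r^2}.
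\end{gather*}
\end{enumerate}
\end{theorem}

Below the threshold, a low-degree estimator correlates with no neuron and predicts asymptotically no better than the zero function. Above it, all neurons are found. For $p\ge3$, knowing the whole group and having unlimited computation are each worth a factor $r$. For $p=2$, the algorithm is optimal among all estimators up to logarithmic factors, by Theorem~\ref{thm:stat}.

Condition~\eqref{eq:generic} holds for every Hermite link $h_p$ with $p\ge3$. It asks that two nonzero polynomials in $(a_p,\dots,a_P)$ do not vanish, so it holds for almost every link when $p\ge3$ or $P\ge4$.

\begin{remark}[Scope of the bounds]
The upper bounds also hold for $\tau=0$. The lower bounds use $\tau>0$; without noise, lattice methods can evade computational barriers in related models \citep{song}. A low-degree bound is a theorem about a class of estimators. It is standard evidence of hardness, but it does not imply a bound for all polynomial-time algorithms \citep{mao}. Within this class our threshold is sharp: degree $O(\log d)$ suffices to estimate $Q$ above it (Remark~\ref{rem:power}).
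\end{remark}

\subsection{Subspace recovery for arbitrary links}
We now drop Condition~\eqref{eq:generic}. For $z\sim\mathcal N(0,1)$, let $K_\ell(u)$ be the $\ell$th cumulant of $\sigma(z+u)$. It is a polynomial in $u\in\R$. Define
\[
\chi_{\ell,j}=K_\ell^{(j)}(0),\qquad \ell_1=\inf\{\ell\ge1:\chi_{\ell,1}\ne0\}\in[2,\infty].
\]
Let $(\gamma_\ast,\lambda_\ast)$ solve
\begin{equation}\label{eq:gamma}
\gamma_\ast=\min_{\substack{\ell\ge1,\ j\ge2\\ \chi_{\ell,j}\ne0}}\bigl\{\ell+\lambda_\ast(j-2)\bigr\},\qquad
\lambda_\ast=\min\Bigl\{\frac1{2\delta},\ \max\{1,\ \ell_1-\gamma_\ast\}\Bigr\}.
\end{equation}
The first minimum is finite because $\chi_{1,p}\ne0$. After substituting $\lambda_\ast$, it is a continuous nonincreasing function of $\gamma_\ast$. Hence the solution exists and is unique, with $\gamma_\ast\ge1$ and $\lambda_\ast>1/2$.

\begin{theorem}[Sample complexity of subspace recovery]\label{thm:sub}
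Suppose that the orbit is orthonormal, and that $\delta<1/2$ or $\sigma$ is even.
\begin{enumerate}
\item[\textup{(i)}] If $n\ge r^{\gamma_\ast}d(\log d)^C/|H|$, a polynomial-time algorithm outputs $\widehat Q$ with $\|\widehat Q-Q\|_\F^2=o(r)$, with probability $1-o(1)$.
\item[\textup{(ii)}] If $1\le D\le d^c$ and $n\le r^{\gamma_\ast}d/(|H|(2D)^C)$, every degree-$D$ estimator satisfies $\E\|\widehat Q-Q\|_\F^2\ge(1-o(1))r$.
\end{enumerate}
\end{theorem}

For an even link, $\chi_{\ell,j}=0$ for odd $j$. Then $\lambda_\ast=1/(2\delta)$, and for every $\delta<1$ the threshold is
\[
n=\frac1{|H|}\min\bigl\{r^\ell d^{j/2}:\ j\ge2,\ \chi_{\ell,j}\ne0\bigr\}.
\]

\begin{remark}[The noise sensitivity exponent]\label{rem:nse}
Let $\beta=\min\{\ell:\E[\sigma^\ell h_2]\ne0\}$. For independent neurons, with $r\to\infty$ after $d\to\infty$, \citet{defilippis} showed that approximate message passing needs $\Theta(r^\beta d)$ samples when the link is even. They asked whether this persists for other links. In our regime and for $p\ge2$, the corresponding statement is true for $\beta\le2$ and false in general.

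Indeed, let $\delta<1/2$. Then \eqref{eq:gamma} gives $\gamma_\ast=\beta$ if $\beta\le2$. It also gives $\gamma_\ast=2$ whenever $p=3$ and $\E[\sigma^2h_1]\ne0$, and such a link can have $\beta\ge3$. To see this, consider the quadratic form $\E[\sigma^2h_2]$ on the span of $h_3,\dots,h_P$. It is positive definite on the span of $h_3,h_6,h_9$. For large $P$ it also takes negative values, by approximating a function supported in $(-1,1)$ and orthogonal to $h_0,h_1,h_2$. Its real zeros are therefore Zariski dense in an irreducible quadric. The form does not divide the cubic $a_3\E[\sigma^2h_1]$, so this cubic is nonzero at one of them.
\end{remark}

\section{Related work}

\paragraph{Weight sharing and data augmentation}
The model and the question come from \citet{waber}. Proving lower bounds from the equivariance of a learner goes back to \citet{ng}. It was used by \citet{li2021} and \citet{lahoti} to separate convolutional from fully connected networks statistically. \citet{kiani} proved correlational statistical query lower bounds for invariant networks. Our results locate both the statistical and the computational threshold, for each known subgroup.

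\paragraph{Optimal rates at fixed rank}
The information exponent governs online SGD \citep{benarous}, but transforming the labels can lower the sample complexity \citep{chenmeka}. The resulting thresholds for fixed rank were characterized by \citet{damian2024,damian2025} and \citet{latourelle}. These works do not determine the dependence on a polynomially growing rank.

\paragraph{Growing rank}
\citet{oko} gave an SGD guarantee and statistical query lower bounds for sums of nearly orthogonal ridge functions. \citet{renlee} used second-order terms to find the subspace before the directions. The closest computational result is that of \citet{defilippis}, discussed in Remark~\ref{rem:nse}, where the agnostic scales $rd$ and $r^\beta d$ already appear in an iterated limit. For links that are not even and have $\beta>1$, they derived the lower scale $r^{3/2}d$ for message passing under a symmetry ansatz. Their model has no group action.

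\paragraph{Techniques}
Our low-degree argument starts from the cumulant bound of \citet{sw}. Conditional cumulants have been used with it before, for instance by \citet{li2026}. Our expansion adapts the loop equations and path expansions for Haar matrices \citep{cgm,cm} to the commutant of $H$. The algorithms combine known ingredients: dimension reduction before tensor decomposition \citep{zhong}, rounding with a spectral constraint \citep{mss,ss}, and partial traces and warm starts \citep{anandkumar,damian2024}. The additional point on the algorithmic side is that augmentation reduces their sample complexity by the full factor $|H|$.

\section{Proof outline}

\subsection{Proof overview}

\paragraph{Upper bounds}
For a generic link with $p\ge3$, the matrix $\E[y^2(xx^\top-\Id)]$ is close to a multiple of $Q/r$. Its empirical version, averaged over $H$, has error $\sqrt{d/N}$ up to logarithms. This reveals the subspace at $N\approx r^2d$, and a fourth-order tensor on that subspace then gives the directions. For a general link we use $\E[y^\ell\He_j(x)]$, whose useful part has size $r^{-\ell/2}$, and remove $j-2$ of its indices. Each index costs a factor $r^{\lambda_\ast}$ in samples. We either take partial traces or contract with an estimate of $s$, whichever is cheaper.

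\paragraph{Lower bounds}
A test against independent labels cannot explain these thresholds, since $y^2(\|x\|^2-d)$ detects the teacher from about $d$ samples. We therefore bound estimation directly. The basic objects are the \emph{orbit tensors}
\[
\sum_{k\in G}w_{kg_1}\otimes\dots\otimes w_{kg_j},\qquad g_1,\dots,g_j\in G,\quad j\ge1 .
\]
We write $\kappa(\Phi_0,\dots,\Phi_m)$ for the tensor of joint cumulants, over $O$, of the entries of $\Phi_0,\dots,\Phi_m$.

\subsection{Cumulant and correlation bounds}

\begin{proposition}[Cumulants of orbit tensors]\label{prop:cum}
Let each of $\Phi_0,\dots,\Phi_m$ be a nonempty tensor product of orbit tensors. Let $M$ be the total number of orbit tensors and $J$ the sum of their orders, and assume $2(J+1)\le\sqrt{d/r}$. Suppose that either $1\le\lambda\le1/(2\delta)$, or $\lambda=1/(2\delta)$ and all $M$ orders are even. Then
\begin{equation}\label{eq:cum}
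\|\kappa(\Phi_0,\dots,\Phi_m)\|_\F\le(CJ)^{J}\,r^{M-\lambda J/2}\Bigl(r^{\lambda-1}\sqrt{|H|/d}\Bigr)^{m}.
\end{equation}
For $\delta<1/2$ and $\lambda=1$, the same bound holds for the cumulant conditional on $s$.
\end{proposition}

\begin{theorem}[Low-degree correlation]\label{thm:corr}
Consider either of the following cases:
\begin{enumerate}
\item[\textup{(a)}] $\delta<1/2$, $p\ge3$, $(\gamma,\lambda)=(2,1)$, and $q\ge2$ is a fixed integer;
\item[\textup{(b)}] the hypotheses of Theorem~\ref{thm:sub} hold, $(\gamma,\lambda)=(\gamma_\ast,\lambda_\ast)$, and $q=2$.
\end{enumerate}
If $1\le D\le d^c$ and $N\le r^\gamma d/(2D)^C$, then every tensor-valued estimator $F$ of degree $D$ satisfies
\[
|\E\langle F,T_q\rangle|\le C\,r^{1-\lambda q/2}\bigl(\E\|F\|_\F^2\bigr)^{1/2}.
\]
\end{theorem}

These are proved in Sections~\ref{sec:cum} and~\ref{sec:ld}.

\subsection{Proofs of the main results}
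Part (i) of each main theorem is proved in Section~\ref{sec:upper}, and Theorem~\ref{thm:stat}(ii) in Section~\ref{sec:it}.

\begin{proof}[Proof of Theorems~\ref{thm:comp}\textup{(ii)} and~\ref{thm:sub}\textup{(ii)}]
Case (a) with $F=\widehat u^{\otimes4}$, which has degree $4D$, gives the bound on directions. For the other bounds, note that $\E\langle F,T\rangle\le b(\E\|F\|^2)^{1/2}$ implies $\E\|F-T\|^2\ge\E\|T\|^2-b^2$. For $T=Q$ we may take $b=Cr^{1-\lambda}+\eps_\ast\sqrt r=o(\sqrt r)$ in both cases, because $\|Q-T_2\|_\F\le\eps_\ast\sqrt r$. For prediction, let $F_j=\E_x[\widehat f(x)\He_j(x)]/\sqrt{j!}$. These estimators have degree $D$ and satisfy $\|F_j\|_\F\le\|\widehat f\|_{L^2}$. Since $\langle\widehat f,f\rangle_{L^2}=r^{-1/2}\sum_{j\ge3}a_j\langle F_j,T_j\rangle$, case (a) gives $b=C/r$.
\end{proof}

\section{Auxiliary estimates}

The \emph{mass} of a linear combination is the sum of the absolute values of its coefficients.

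\begin{lemma}[Cumulants of the shifted teacher]\label{lem:shift}
For fixed $O$ and $u\in\R^d$, the $\ell$th cumulant of $f(x+u)$ equals $\sum_{j=0}^{P\ell}\langle A_{\ell,j},u^{\otimes j}\rangle$, where $A_{\ell,0}$ does not depend on $O$. For $j\ge1$, the tensor $A_{\ell,j}$ is a combination of orbit tensors of order $j$, with deterministic coefficients of mass at most $(C\ell)^{C\ell}r^{-\ell/2}$. Moreover $A_{1,j}=0$ for $j<p$. For an orthonormal orbit, $A_{\ell,j}=r^{-\ell/2}\chi_{\ell,j}T_j/j!$.
\end{lemma}

\begin{proof}
By multilinearity, the cumulant is $r^{-\ell/2}$ times a sum over $k_1,\dots,k_\ell\in G$ of joint cumulants of the variables $\sigma(\langle w_{k_i},x\rangle+\langle w_{k_i},u\rangle)$. Expand each variable in Hermite polynomials of $\langle w_{k_i},x\rangle$ and powers of $\langle w_{k_i},u\rangle$. By the Gaussian diagram formula, a joint cumulant of Hermite polynomials is a sum over connected diagrams of products of covariances. We obtain at most $(C\ell)^{C\ell}$ terms, each with a coefficient bounded by $C^\ell$, of the form
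\[
\sum_{k_1,\dots,k_\ell}\ \prod_{\{i,i'\}}\omega(k_i^{-1}k_{i'})\prod_i\langle w_{k_i},u\rangle^{j_i}.
\]
Here $\{i,i'\}$ runs over the edges of a connected multigraph on $\{1,\dots,\ell\}$. Substitute $k_i=kg_i$ with $g_1=e$. The edge weights do not depend on $k$, and the sum over $k$ is an orbit tensor contracted with $u$. Keeping a spanning tree shows that the sum of the absolute weights over $g_2,\dots,g_\ell$ is at most $(1+\eps_\ast)^{\ell-1}$.

The claim for $\ell=1$ follows from $\E\,\He_j(x+u)=u^{\otimes j}$. For an orthonormal orbit the neurons are independent, so the cumulant is $r^{-\ell/2}\sum_kK_\ell(\langle w_k,u\rangle)$.
\end{proof}

We use two standard inequalities for matrices of size at most $d^2$ and $q\ge\log d$; see \citet[Appendix A]{cgt}. Write $\|A\|_q=(\E\|A\|_\op^q)^{1/q}$. For independent random signs or standard Gaussians $\zeta_i$, the noncommutative Khintchine inequality states that
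\begin{equation}\label{eq:nck}
\Bigl\|\sum_i\zeta_iA_i\Bigr\|_q\le C\sqrt q\,\max\Bigl\{\Bigl\|\sum_iA_iA_i^\top\Bigr\|_\op,\Bigl\|\sum_iA_i^\top A_i\Bigr\|_\op\Bigr\}^{1/2}.
\end{equation}
For independent $B_i\succeq0$, the matrix Rosenthal inequality states that
\[
\Bigl\|\sum_iB_i\Bigr\|_q\le C\Bigl\|\sum_i\E B_i\Bigr\|_\op+Cq\,\Bigl\|\max_i\|B_i\|_\op\Bigr\|_q.
\]

\begin{lemma}[Concentration under augmentation]\label{lem:conc}
Let $(Y_i,B_i)_{i\le n}$ be i.i.d., with $Y_i$ real and $B_i\succeq0$. Suppose that $\|\E B_1\|_\op\le C$, and that $\|Y_1\|_q\le q^C$ and $\|B_1\|_q\le q^CK$ for all $q\ge\log d$. If $K\le n\le d^C$, then for a constant $C'$ and all $q\ge\log d$,
\[
\Bigl\|\frac1n\sum_iY_iB_i-\E[Y_1B_1]\Bigr\|_q\le q^{C'}\sqrt{K/n}.
\]
The matrix $\Sigma(x)=|H|^{-1}\sum_{h\in H}(hx)(hx)^\top$ satisfies the hypotheses with $K=d/|H|$.
\end{lemma}

\begin{proof}
By symmetrization and \eqref{eq:nck}, the left side is at most $C\sqrt q\,n^{-1}\|\sum_iY_i^2B_i^2\|_q^{1/2}$. We have
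\[
\sum_iY_i^2B_i^2\preceq\Bigl(\max_iY_i^2\|B_i\|_\op\Bigr)\sum_iB_i.
\]
A maximum over $i$ costs only a constant factor in $L^q$, since $n^{1/q}\le C$. Cauchy--Schwarz and Rosenthal therefore give $\|\sum_iY_i^2B_i^2\|_q\le q^{C'}Kn$.

For the last claim, $\E\,\Sigma(x)=\Id$. The Gaussian matrix $X$ with columns $hx$ has $\E XX^\top=|H|\Id$. It also has $\E X^\top X=d\,\Id$, because $\tr h=0$ for $h\ne e$. Hence $\|X\|_q\le C\sqrt{qd}$ by \eqref{eq:nck}, and $\Sigma(x)=XX^\top/|H|$.
\end{proof}

For a symmetric four-tensor on $\R^r$, let $\|\cdot\|_{2|2}$ and $\|\cdot\|_{1|3}$ be the operator norms of its $r^2\times r^2$ and $r\times r^3$ flattenings. The next lemma follows the method of \citet{mss} and \citet{ss}.

\begin{lemma}[Rounding]\label{lem:round}
Let $u_1,\dots,u_r$ be an orthonormal basis, and let $T$ be symmetric with $\|T-\sum_ku_k^{\otimes4}\|_{2|2}\le\eta$, where $d^{-1}\le\eta\le c$. In polynomial time and with probability $1-o(1)$, one can recover every $u_k$ up to sign with error $O(\eta)$.
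\end{lemma}

\begin{proof}
Minimize $\|X-T\|_{2|2}$, to accuracy $\eta$, over symmetric $X$ with $\|X\|_{1|3}\le1$. This is a semidefinite program for which $\sum_ku_k^{\otimes4}$ is feasible. Hence $\|X-\sum_ku_k^{\otimes4}\|_{2|2}\le3\eta$.

Draw a standard Gaussian $Z\in\R^{r\times r}$. For a given $k$, write $Z=\zeta u_k^{\otimes2}+Z'$ with $Z'\perp u_k^{\otimes2}$. By \eqref{eq:nck}, $\|X[Z']\|_\op\le C\sqrt{\log d}$ with probability at least $1/2$. Independently, $\zeta\ge K\sqrt{\log d}$ with probability at least $d^{-K^2}$. On both events, $X[Z]/\zeta=u_ku_k^\top+O(\eta+1/K)$. For a large constant $K$, the top eigenvector $u$ of $X[Z]$ then passes the test $\langle T,u^{\otimes4}\rangle\ge0.95$.

Any unit $u$ passing this test has $\langle u,u_l\rangle^2\ge0.9$ for some $l$. The top eigenvector of $T[u^{\otimes2}]=\sum_i\langle u,u_i\rangle^2u_iu_i^\top+O(\eta)$ is then within $O(\eta)$ of $\pm u_l$. Repeat the draw $d^{K^2+1}$ times and discard near-duplicates.
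\end{proof}

\section{Upper bounds}\label{sec:upper}

We fix $O$ and discard any samples beyond the number required. We often use that $(hx,y)$ has the same law as $(x,y)$ for $h\in H$, and that $\|y\|_{L^q}\le Cq^{P/2}$.

\subsection{Exhaustive search}

\begin{proof}[Proof of Theorem~\ref{thm:stat}\textup{(i)}]
Choose $j\ge3$ with $a_j\ne0$, taking $j$ odd if $\sigma$ is not even. Put $m(u)=\sum_g\langle u,w_g\rangle^j$. This function is $2j$-Lipschitz on the unit ball, and $|m(w_g)-1|\le\eps_\ast$.

The set of unit vectors with $\sum_{h\in H}|\langle u,hu\rangle|\le2$ contains every $w_g$. Take an $\eps$-net of this set, of size at most $(3/\eps)^d$. For $u$ in the net, let
\[
Y_u=\frac y{|H|}\sum_{h\in H}h_j(\langle u,hx\rangle).
\]
Then $\E Y_u=a_jr^{-1/2}m(u)$, and hypercontractivity gives
\[
\E Y_u^2\le \frac C{|H|}\sum_{h\in H}|\langle u,hu\rangle|^j\le \frac{2C}{|H|}.
\]
Split the data into $C_\eps d$ blocks and take the median of the block means. By the Chebyshev and Hoeffding inequalities and a union bound, this estimates $m(u)$ on the whole net with error $C_\eps\sqrt{rd/N}\le\eps$, with probability $1-o(1)$.

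Keep the points whose estimate is at least $1-(2j+2)\eps$. The net point nearest to each $w_g$ is kept. Since $\sum_g\langle u,w_g\rangle^2\le1+\eps_\ast$ and $j\ge3$, every kept point is within $C\sqrt\eps$ of some $w_g$, up to sign if $j$ is even. Output a maximal set of kept points with pairwise inner products at most $1/2$ in absolute value. For small $\eps$, this achieves full recovery with error $\rho$.
\end{proof}

\subsection{Directional recovery in polynomial time}

\begin{proof}[Proof of Theorem~\ref{thm:comp}\textup{(i)}]
Put $\eta=(\log d)^{-2}$ and $\beta_j=\sqrt{j!}\,\E[\sigma^\ell h_j]$. We use three independent batches, and write $n$ for the size of each.

\medskip\noindent\textbf{Step 1: Population moments.}
For $j\in\{2,4\}$, in the operator norm of the square flattening,
\begin{equation}\label{eq:pop}
r^{\ell/2}\,\E[y^\ell\He_j(x)]=\beta_jT_j+O(\eps_\ast).
\end{equation}
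For $\ell=1$ there is no error. For $\ell=2$, put $z_k=\langle w_k,x\rangle$. The left side is $\sum_{k,l}\E\nabla^j(\sigma(z_k)\sigma(z_l))$, and the terms $k=l$ give $\beta_jT_j$. A term with $k\ne l$ is a sum of $2^j$ tensor products of $w_k$ and $w_l$, with coefficients $\E[\sigma^{(i)}(z_k)\sigma^{(j-i)}(z_l)]$. One of these two derivatives has order at most $2<p$ and is centered. The coefficient is therefore $O(|\omega(k^{-1}l)|)$.

In the coordinates given by $W$, a row or column index of the flattening determines at least one of $k,l$. All absolute row and column sums are thus $O(\eps_\ast)$, which proves \eqref{eq:pop}.

\medskip\noindent\textbf{Step 2: The subspace.}
Let
\[
\widehat M=\frac{r^{\ell/2}}{\beta_2n}\sum_iy_i^\ell\bigl(\Sigma(x_i)-\Id\bigr).
\]
By \eqref{eq:pop} and Lemma~\ref{lem:conc}, for $q\asymp\log d$,
\begin{equation}\label{eq:Mhat}
\|\widehat M-Q\|_q\le C\eps_\ast+q^C\sqrt{r^\ell d/N}\le C\eta .
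\end{equation}
Let $\widehat Q$ project onto the eigenvectors of $\widehat M$ with eigenvalue above $1/2$. With probability $1-o(1)$, it has rank $r$ and $\|\widehat Q-Q\|_\op=O(\eta)$. It commutes with $H$, because $\widehat M$ does. It therefore maps the range of $Q$ isomorphically onto its own range, as representations of $H$. In particular, each $h\ne e$ is traceless on the range of $\widehat Q$.

\medskip\noindent\textbf{Step 3: The fourth-order tensor.}
Work in the range of $\widehat Q$, with $z=\widehat Qx$. From the second batch, form
\[
\widehat T=\frac{r^{\ell/2}}{\beta_4N}\sum_i\sum_{h\in H}y_i^\ell\,\He_4(hz_i).
\]
Let $\psi(z)=z\otimes z-\Id$, viewed as a vector, and let $S$ be the projector onto symmetric two-tensors. As an $r^2\times r^2$ matrix,
\[
\He_4(z)=\psi(z)\psi(z)^\top-4S(\Id\otimes zz^\top)S+2S.
\]
We apply Lemma~\ref{lem:conc} to the $H$-average of each of the three terms. The first has mean $2S$. Bounding the Gram matrix of $(\psi(hz))_h$ by its row sums shows that its norm is at most
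\[
\frac1{|H|}\sum_{h\in H}\bigl|\langle z,hz\rangle^2-2\|z\|^2+r\bigr|.
\]
The term $h=e$ has $L^q$ norm $O(q^2r^2)$. Every other term has norm $O(q^2r)$, since $h$ is traceless. So $K=r^2/|H|$ is admissible. It is also admissible for the other two averages, whose norms are $O(\|z\|^2)$ and $O(1)$.

Since $r^2\le d$, with probability $1-o(1)$ we get $\|\widehat T-\sum_k(\widehat Qw_k)^{\otimes4}\|_{2|2}=O(\eta)$. The polar factor $U$ of $\widehat QW$ satisfies $\|U-W\|_\op=O(\eta)$. Its columns $u_k$ are orthonormal, and $\|\widehat T-\sum_ku_k^{\otimes4}\|_{2|2}=O(\eta)$. Lemma~\ref{lem:round} now returns every $w_k$, up to sign, with error $O(\eta)$.

\medskip\noindent\textbf{Step 4: Signs and prediction.}
If $\sigma$ is not even, choose an odd $j\ge3$ with $a_j\ne0$. For a returned vector $u$ close to $\pm w_k$, we have $\E[y\,h_j(\langle u,x\rangle)]=\pm a_jr^{-1/2}(1+o(1))$. Empirical means over the third batch determine all $r$ signs. By Chebyshev's inequality, the failure probability is $O(r^2/n)=o(1)$.

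Let $\widehat U$ be the matrix with orthonormal columns nearest to the returned matrix, and let $\widehat f$ be the network with these columns $\widehat u_k$ as weights. After relabeling, and changing signs if $\sigma$ is even, $\|\widehat U-W\|_\F=O(\eta\sqrt r)$. For $j\ge2$, telescope $\sum_k(\widehat u_k^{\otimes j}-w_k^{\otimes j})$ one factor at a time. Each of the $j$ resulting sums has Frobenius norm $O(\|\widehat U-W\|_\F)$, because $\widehat U$ and $W$ have bounded operator norm. Hence $\|\widehat f-f\|_{L^2}=O(\eta)$.
\end{proof}

\begin{remark}[A low-degree version]\label{rem:power}
Let $k=\lceil\log d\rceil$ and $\Delta=\|\widehat M-Q\|_\op$. In the expansion of $(Q+(\widehat M-Q))^k$, every product containing $Q$ has rank at most $r$. Hence
\[
\|\widehat M^k-Q\|_\F\le\sqrt r\bigl((1+\Delta)^k-1\bigr)+\sqrt d\,\Delta^k .
\]
By \eqref{eq:Mhat} with $q=2k$, the estimator $\widehat M^k$, of degree $\ell k$, has mean squared error $o(r)$.
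\end{remark}

\subsection{Subspace recovery for arbitrary links}

\begin{proof}[Proof of Theorem~\ref{thm:sub}\textup{(i)}]
Let $(\ell,j)$ attain the minimum in \eqref{eq:gamma}. The tensor $\E[y^\ell\He_j(x)]$ is the $j$th derivative at $u=0$ of $\E(f(x+u)+\tau\xi)^\ell$. Expand this moment in cumulants and apply Lemma~\ref{lem:shift}. By minimality, $\chi_{\ell',j'}=0$ for every other pair with $\ell'\le\ell$ and $2\le j'\le j$. First derivatives of cumulants are multiples of $s$. Therefore, for a scalar $b$,
\begin{equation}\label{eq:mom}
\E[y^\ell\He_j(x)]=r^{-\ell/2}\chi_{\ell,j}T_j+b\,s^{\otimes j},\qquad b=0\ \text{ if }\ell<\ell_1 .
\end{equation}
Likewise $\E[y^{\ell_1}x]=r^{-\ell_1/2}\chi_{\ell_1,1}T_1$ if $\ell_1<\infty$.

It suffices to construct a symmetric matrix $\widehat M$ such that, with probability $1-o(1)$,
\begin{equation}\label{eq:goal}
\|\widehat M-Q-R\|_\op\le\eta=o(1)\quad\text{for some symmetric $R$ of rank at most }3.
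\end{equation}
Indeed, let $\widehat Q$ project onto its eigenvalues above $1/2$. Then $\widehat Q$ has rank at most $r+3$. A unit vector $v$ in the range of $Q$ and the kernel of $R$ has $\|\widehat Mv-v\|\le\eta$, hence $\|v-\widehat Qv\|\le2\eta$. It follows that $\tr(\widehat QQ)\ge(r-3)(1-4\eta^2)$, so $\|\widehat Q-Q\|_\F^2\le9+8\eta^2r$.

\medskip\noindent\textbf{Case 1: $j$ is even and $\lambda_\ast=1/(2\delta)$.}
The partial trace of $\He_j(x)$ has the form
\[
\He_j(x)\bigl[\Id^{\otimes(j-2)/2}\bigr]=\pi_1\,xx^\top+\pi_2\,\Id ,
\]
where $\pi_1,\pi_2$ are polynomials in $\|x\|^2$. Each entry has $L^2$ norm $O(d^{(j-2)/4})$. An off-diagonal entry equals $\pi_1$ times a product of two independent Gaussians, and the reciprocal of this product lies in $L^{2/3}$. H\"older's inequality gives $\|\pi_1\|_{L^{1/2}}=O(d^{(j-2)/4})$. By hypercontractivity and interpolation, the same bound holds in $L^2$. A diagonal entry then gives it for $\pi_2$.

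Let $\widehat M$ be the empirical mean of $r^{\ell/2}\chi_{\ell,j}^{-1}\,y^\ell(\pi_1\Sigma(x)+\pi_2\Id)$. By \eqref{eq:mom}, its mean is $Q$ plus a matrix of rank at most one. By Lemma~\ref{lem:conc}, its error is at most $(\log d)^C(r^\ell d^{j/2}/N)^{1/2}$. As $r^\ell d^{j/2}=r^{\gamma_\ast}d$, this proves \eqref{eq:goal}.

\medskip\noindent\textbf{Case 2: All remaining links.}
Now $\sigma$ is not even, so $\delta<1/2$ and $\lambda_\ast\ge1$. If $\lambda_\ast\ge\ell_1-\gamma_\ast$, put $(\ell',j')=(\ell_1,1)$. Otherwise $\lambda_\ast=1/(2\delta)$, the order $j$ is odd, and $\ell\le\gamma_\ast<\ell_1$; in this case put $(\ell',j')=(\ell,j)$. In both situations,
\begin{equation}\label{eq:warm}
r^{\ell'}d^{(j'-1)/2}\le r^{\gamma_\ast+\lambda_\ast}.
\end{equation}
Let $P_H=|H|^{-1}\sum_{h\in H}h$. Using half of the data, let $v$ be the empirical mean of
\[
r^{\ell'/2}\chi_{\ell',j'}^{-1}\;y^{\ell'}\,P_H\,\He_{j'}(x)\bigl[\Id^{\otimes(j'-1)/2}\bigr].
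\]
Then $\E v=T_1$. By \eqref{eq:warm}, $\operatorname{Var}\langle a,v\rangle\le Cr^{\gamma_\ast+\lambda_\ast}\|P_Ha\|^2/n$ for every vector $a$. We have $\tr P_H=d/|H|$, $\|P_Hw_k\|^2=1/|H|$ and $r^{\lambda_\ast}\le\sqrt d$. Hypercontractivity therefore gives, with probability $1-o(1)$,
\[
\|v\|\le\sqrt r+r^{\lambda_\ast/2}\le2r^{\lambda_\ast/2},\qquad \max_k|\langle w_k,v\rangle-1|\le d^{-1/4}.
\]

Put $u=v/\|v\|$, which is fixed by $H$, and $\Pi=\Id-uu^\top$. Using the other half of the data, let $\widehat M$ be the empirical mean of
\[
r^{\ell/2}\chi_{\ell,j}^{-1}\|v\|^{j-2}\;y^\ell\,\langle\He_{j-2}(x),u^{\otimes(j-2)}\rangle\;\Pi(\Sigma(x)-\Id)\Pi .
\]
Its mean is $r^{\ell/2}\chi_{\ell,j}^{-1}\,\Pi\,\E[y^\ell\He_j(x)][v^{\otimes(j-2)}]\,\Pi$. By \eqref{eq:mom}, this is $\Pi Q\Pi+O(d^{-1/4})$ plus a matrix of rank at most one. Also, $\Pi Q\Pi-Q$ has rank at most two. Lemma~\ref{lem:conc} bounds the sampling error by $(\log d)^C(r^{\ell+\lambda_\ast(j-2)}d/N)^{1/2}=o(1)$. This proves \eqref{eq:goal}.
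\end{proof}

\section{Cumulants of the teacher orbit}\label{sec:cum}

In this section we prove Proposition~\ref{prop:cum}. To treat both versions together, we set $s=0$ in this section when we do not condition.

\subsection{Integration by parts}
The inner product $\mu=\langle w_g,s\rangle$ does not depend on $g$, and $\mu^2\le(1+\eps_\ast)/r$. Put $v_g=w_g-\mu s$. Then $v_g\perp s$ and $hv_g=v_{hg}$. Moreover,
\[
\langle v_k,v_l\rangle=\widetilde\omega(k^{-1}l),\qquad \widetilde\omega=\omega-\mu^2,\qquad\sum_g|\widetilde\omega(g)|\le3 .
\]
It suffices to prove \eqref{eq:cum} for orbit tensors built from the $v_g$. Indeed, when we condition, substituting $w_g=\mu s+v_g$ produces $2^J$ terms. Each factor $\mu s$ has norm at most $\sqrt{2/r}$, which matches the factor $r^{-\lambda/2}$ per index in \eqref{eq:cum} up to a constant. An orbit tensor with no $v$ left contributes the scalar $r$. An argument with no $v$ left is constant, so the cumulant vanishes unless $m=0$, when the bound is immediate.

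For $a,b\perp s$, let $A_{a,b}=\sum_{h\in H}h(ab^\top-ba^\top)h^{-1}$. This matrix is antisymmetric, commutes with $H$ and annihilates $s$. Given $s$, the law of $(v_g)$ is therefore invariant under the rotations it generates. Differentiate $\E[\langle b,v_k\rangle\Phi]$ along these rotations, for a smooth function $\Phi$, and sum over $b$ in an orthonormal basis of $s^\perp$. The trace of $h$ on $s^\perp$ is $d\,\mathbf1_{h=e}-\|s\|^2$, so
\[
\sum_b\langle b,A_{a,b}v_k\rangle=-\Xi,\qquad
\Xi=d\langle a,v_k\rangle-\sum_{h\in H}\bigl(\langle a,v_{h^{-2}k}\rangle+\|s\|^2\langle a,v_{h^{-1}k}\rangle\bigr).
\]
Also $\sum_b\langle b,v_k\rangle A_{a,b}=A_{a,v_k}$. We obtain $\E[\Xi\Phi]=\E[\mathcal D\Phi]$, where $\mathcal D$ is the derivation defined by
\[
\mathcal D\langle a',v_l\rangle=\sum_{h\in H}\Bigl(\widetilde\omega\bigl((hk)^{-1}l\bigr)\langle a',ha\rangle-\langle a,v_{h^{-1}l}\rangle\langle a',v_{hk}\rangle\Bigr).
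\]
Apply this to $\Phi=\Psi_0\exp(\sum_{i\ge1}t_i\Psi_i)$, for scalar polynomials $\Psi_i$. Divide by $\E\exp(\sum_{i\ge1}t_i\Psi_i)$ and differentiate once in each $t_i$ at zero. This gives
\begin{equation}\label{eq:loop}
\kappa(\Xi\Psi_0,\Psi_1,\dots,\Psi_m)=\kappa(\mathcal D\Psi_0,\Psi_1,\dots,\Psi_m)+\sum_{i=1}^m\kappa\bigl(\Psi_0\,\mathcal D\Psi_i,(\Psi_{i'})_{i'\ne0,i}\bigr).
\end{equation}

\subsection{Proof of the cumulant bound}

\noindent\textbf{Step 1: Expansion in histories.}
Fix the summation variables $k_1,\dots,k_M$ of the orbit tensors, and contract the $J$ tensor indices with vectors $a_1,\dots,a_J\perp s$. Each argument of the cumulant becomes a product of linear forms $\langle a_i,v_{l_i}\rangle$. We call $l_i$ a \emph{label}, and the orbit tensor it came from its \emph{origin}.

Use \eqref{eq:loop} to eliminate the first linear form, say the $i$th, of the zeroth argument. The cumulant becomes $1/d$ times a sum, over $h\in H$, of the results of the following moves.
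\begin{itemize}
\item A \emph{twist} multiplies $l_i$ on the left by $h^{-2}$ or by $h^{-1}$, with coefficient $1$ or $\|s\|^2$ respectively.
\item A \emph{swap} with $i'\ne i$ replaces $l_i,l_{i'}$ by $hl_i,h^{-1}l_{i'}$ and exchanges their positions, with coefficient $-1$. Labels keep their origins.
\item A \emph{contraction} with $i'\ne i$ deletes both forms, with coefficient $\widetilde\omega((hl_i)^{-1}l_{i'})\langle a_{i'},ha_i\rangle$.
\end{itemize}
In the last two moves, the argument containing $i'$ is merged into the zeroth argument. Repeat until the zeroth argument contains no linear form. The remaining cumulant is $1$ if all arguments have been merged, and $0$ otherwise.

There are at most $J/2$ contractions. At each step, the other moves have total weight at most $(J+1)|H|/d\le1/2$. The unfinished terms therefore tend to zero, and the expansion converges.

A \emph{history} records the kind and the partner of each move, but not the elements $h$. A contributing history merges all arguments and has exactly $E=J/2$ contractions. In particular, the cumulant vanishes for odd $J$. The number of such histories with $t$ twists and swaps is at most
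\begin{equation}\label{eq:count}
\binom{E+t}{t}J^E(J+1)^t .
\end{equation}

\medskip\noindent\textbf{Step 2: The contribution of one history.}
Let $\mathbf h=(h_1,\dots,h_E)$ list the group elements of the contractions, and let $\mathbf h'\in H^t$ list the others. The $\nu$th contraction joins two labels $l_\nu,l'_\nu$. Each has the form $\alpha k_og$, where $o$ is its origin, $g\in G$ is fixed, and $\alpha\in H$ is a word in $\mathbf h'$. Up to a coefficient of modulus at most one, the history contributes the restriction to $(s^\perp)^{\otimes J}$ of
\[
d^{-E-t}\sum_{\mathbf h\in H^E}Z(\mathbf h)\bigotimes_{\nu=1}^Eh_\nu,\qquad
Z(\mathbf h)=\sum_{\mathbf k\in G^M}\sum_{\mathbf h'\in H^t}\prod_{\nu=1}^E\widetilde\omega\bigl((h_\nu l_\nu)^{-1}l'_\nu\bigr).
\]
The tensors $\bigotimes_\nu h_\nu$ are orthogonal, with squared norm $d^E$. So the contribution has norm at most $d^{-E/2-t}\|Z\|_2$. Moreover, $Z$ is a combination of mass at most $3^E$ of the counting functions
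\[
Z_{\mathbf z}(\mathbf h)=\#\{(\mathbf k,\mathbf h'):\ h_\nu l_\nu z_\nu=l'_\nu\ \text{for all }\nu\},\qquad\mathbf z\in G^E .
\]

Let $\Gamma$ be the multigraph on the $M$ origins with one edge for each contraction. Let $b$ be its number of components, so $b\ge M-E$. Now add an edge for each swap. The enlarged graph has at most $M-m$ components: all arguments were merged, so it becomes connected after adding $M-m-1$ edges that join the origins within each original argument. Choose a forest of $b'\le t$ swaps that joins the components of $\Gamma$ into those of the enlarged graph. Then
\begin{equation}\label{eq:comp}
M-E\le b\le M-m+b' .
\end{equation}

Given $\mathbf h$ and $\mathbf h'$, the equations determine $\mathbf k$ from one value in each component of $\Gamma$. If instead $\mathbf h$ is free, it is determined by $(\mathbf k,\mathbf h')$. In that case, given $\mathbf h'$, the value of $\mathbf k$ at one end of an edge leaves at most $|H|$ values at the other end. Hence
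\begin{equation}\label{eq:Z}
\|Z_{\mathbf z}\|_\infty\le|H|^tr^b,\qquad\|Z_{\mathbf z}\|_1\le|H|^tr^b|H|^{M-b}.
\end{equation}
Put $\Lambda=r/\sqrt{|H|}\ge1$ and $\Theta=r^{-\lambda}\sqrt d\ge1$. By \eqref{eq:Z} and \eqref{eq:comp},
\begin{equation}\label{eq:Z2}
\|Z_{\mathbf z}\|_2\le|H|^{t+M/2}\Lambda^b\le|H|^{t+M/2}\Theta^{E-M}(\Theta\Lambda)^b\le\Theta^Er^M(\Theta\Lambda)^{-m}\cdot|H|^t(\Theta\Lambda)^{b'}.
\end{equation}
If $\lambda\ge1$, then $|H|\Theta\Lambda\le\sqrt{dr}$, and we conclude that
\begin{equation}\label{eq:Z3}
\|Z_{\mathbf z}\|_2\le\Theta^Er^M(\Theta\Lambda)^{-m}(dr)^{t/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: Even orders.}
Suppose instead that $\Theta=1$ and all orders are even. Then every vertex of $\Gamma$ has even degree, so deleting one edge disconnects no component. We claim that $\|Z_{\mathbf z}\|_\infty\le|H|^{t-b'}r^b$.

Fix $\mathbf h$, the $t-b'$ entries of $\mathbf h'$ outside the forest, and one value of $\mathbf k$ in each component. Root each tree of the forest and process the components from the leaves upward. In a component that is not a root, the only unknown entry of $\mathbf h'$ affecting its labels belongs to the swap joining it to its parent. This entry occurs once, with exponent $\pm1$, in a single label of the component, and hence in a single edge. The other edges determine $\mathbf k$ on the component. That last edge then determines the unknown entry. In a root component no unknown entry remains. This proves the claim.

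The last factor in \eqref{eq:Z2} thus improves to $|H|^t(r/|H|)^{b'}\le r^t$, and \eqref{eq:Z3} holds again.

\medskip\noindent\textbf{Step 4: Summation.}
By \eqref{eq:Z3}, one history contributes at most $3^Er^{M-\lambda E}(\Theta\Lambda)^{-m}(r/d)^{t/2}$. We sum using \eqref{eq:count}, the assumption $(J+1)\sqrt{r/d}\le1/2$, and $\sum_t\binom{E+t}t2^{-t}=2^{E+1}$. The result is
\[
\|\kappa(\Phi_0,\dots,\Phi_m)\|_\F\le2(6J)^{J/2}\,r^{M-\lambda J/2}(\Theta\Lambda)^{-m}.
\]
Since $(\Theta\Lambda)^{-1}=r^{\lambda-1}\sqrt{|H|/d}$, this proves Proposition~\ref{prop:cum}.\qed

\section{Lower bounds}

\subsection{Low-degree estimators}\label{sec:ld}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
We condition on $s$ in case (a), and in case (b) when $\ell_1-\gamma_\ast\le1$. In these situations $\delta<1/2$ and $\lambda=1$. Otherwise we do not condition, and \eqref{eq:gamma} gives $\lambda\le\ell_1-\gamma$. Write $\E_O$ for the corresponding expectation over the teacher, with the inputs held fixed.

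\medskip\noindent\textbf{Step 1: Reduction to cumulants.}
Given the inputs, the labels are a signal plus independent Gaussian noise. For $\alpha\in\mathbb N^n$, let $\kappa_\alpha$ be the joint cumulant under $\E_O$ of $T_q$ and of $\alpha_i$ copies of each $f(x_i)$. For one entry of $T_q$, \citet[Theorem 2.2]{sw} bound the squared degree-$D$ correlation by $\sum_{|\alpha|\le D}\kappa_\alpha^2/(\alpha!\,\tau^{2|\alpha|})$. Cauchy--Schwarz over the entries and the conditioning gives
\begin{equation}\label{eq:sw}
|\E\langle F,T_q\rangle|^2\le\E\|F\|_\F^2\cdot\sum_{|\alpha|\le D}\frac{\E\|\kappa_\alpha\|_\F^2}{\alpha!\,\tau^{2|\alpha|}} .
\end{equation}

\medskip\noindent\textbf{Step 2: Removing repeated inputs.}
Define polynomials $B_a$ by the identity of formal power series
\[
\frac{e^{tf(x)}}{\E_xe^{tf(x)}}=1+\sum_{a\ge1}t^aB_a(x).
\]
The denominator does not depend on $O$. Replace $x$ by $x+u$ and integrate over $x$. By Lemma~\ref{lem:shift}, the left side becomes $\exp\bigl(\sum_{\ell,j\ge1}t^\ell\langle A_{\ell,j},u^{\otimes j}\rangle/\ell!\bigr)$. This operation is injective on polynomials and sends $\He_j(x)$ to $u^{\otimes j}$. Therefore
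\begin{equation}\label{eq:B}
B_a(x)=\sum_{\nu\ge1}\frac1{\nu!}\sum_{\substack{\ell_1'+\dots+\ell_\nu'=a\\ \ell_i',\,j_i\ge1}}\Bigl\langle\bigotimes_{i=1}^\nu\frac{A_{\ell_i',j_i}}{\ell_i'!},\ \He_{j_1+\dots+j_\nu}(x)\Bigr\rangle .
\end{equation}
Put $Y_i=\sum_{a\ge1}t_i^aB_a(x_i)$ and, entrywise, $Y_0=t_0T_q$. Then
\[
\sum_\alpha\kappa_\alpha\frac{t^\alpha}{\alpha!}
=\frac{\E_O[T_q\,e^{\sum_it_if(x_i)}]}{\E_O\,e^{\sum_it_if(x_i)}}
=\partial_{t_0}\log\E_O\prod_{i=0}^n(1+Y_i)\Big|_{t_0=0}.
\]
By the moment--cumulant formula, the last expectation is the sum of $\prod_Sz(S)$ over families of disjoint nonempty sets $S\subseteq\{0,\dots,n\}$, where $z(S)=\kappa(Y_i:i\in S)$. The formal Mayer expansion \citep[Chapter 5]{fv} expresses its logarithm as
\[
\sum_{\nu\ge1}\frac1{\nu!}\sum_{S_1,\dots,S_\nu}U(S_1,\dots,S_\nu)\prod_{i=1}^\nu z(S_i).
\]
Here $|U|$ is at most the number of spanning trees of the intersection graph of the sets \citep{penrose}. In particular, $U=0$ if that graph is disconnected.

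Let $k=|\alpha|\ge1$, and let $V$ be the size of the support of $\alpha$. We conclude that $\kappa_\alpha$ is a combination, of mass at most $(Ck)^{Ck}$, of products
\begin{equation}\label{eq:prod}
\kappa\bigl(T_q,(B_{a_{0,i}}(x_i))_{i\in S_0}\bigr)\prod_{l=1}^\nu\kappa\bigl((B_{a_{l,i}}(x_i))_{i\in S_l}\bigr),\qquad a_{l,i}\ge1,\quad\sum_la_{l,i}=\alpha_i .
\end{equation}
The sets $S_0\cup\{0\},S_1,\dots,S_\nu$ have a connected intersection graph. Order them so that each meets an earlier one. This shows that
\begin{equation}\label{eq:conn}
|S_0|+\sum_{l\ge1}(|S_l|-1)\ge V,
\end{equation}
and that each $i$ in the support of $\alpha$ occurs in a cumulant with at least two arguments. Within any one cumulant, the inputs are now distinct.

\medskip\noindent\textbf{Step 3: Weights of the factors.}
Insert \eqref{eq:B} into \eqref{eq:prod}, and give each nonzero factor $A_{\ell,j}$ the weight
\[
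\varphi(\ell,j)=r^{1-(\ell+\lambda j)/2}.
\]
Call the factor \emph{inert} if $j=1$ and we are conditioning on $s$, and \emph{active} otherwise. An inert factor is constant under $\E_O$, and it has $\ell\ge2$. An active factor satisfies
\begin{equation}\label{eq:active}
\ell+\lambda(j-2)\ge\gamma .
\end{equation}
In case (a), this holds because $\ell=1$ forces $j\ge3$. In case (b), it follows from \eqref{eq:gamma} for $j\ge2$, and from $\lambda\le\ell_1-\gamma$ for $j=1$.

Let $c_0=\min\{1/2,\lambda-1/2\}>0$, $\vartheta=r^{-c_0/4}$ and $L=\lceil\gamma+\lambda\rceil$. Since $\gamma\ge1$, every factor has $\varphi\le r^{-c_0}$. It also has $\varphi\le r^{1-\ell/2}$. Combining these bounds, and combining \eqref{eq:active} with $\ell+\lambda(j-2)\ge\gamma+\ell-L$, gives
\begin{equation}\label{eq:phi}
\varphi(\ell,j)\le\vartheta^\ell\ \text{ for all factors},\qquad
\varphi(\ell,j)\le r^{1-\lambda-\gamma/2}\,\vartheta^{(\ell-L)_+}\ \text{ for active factors}.
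\end{equation}

\medskip\noindent\textbf{Step 4: Bounding one product.}
Expand each $A_{\ell,j}$ in orbit tensors by Lemma~\ref{lem:shift}. Each cumulant in \eqref{eq:prod} becomes a tensor as in Proposition~\ref{prop:cum}, contracted with Hermite tensors of distinct inputs. Its $L^2$ norm over the inputs is at most $\sqrt{J!}$ times the bound \eqref{eq:cum}. The proposition applies because $J\le q+PD$, and because all orders are even when $\delta\ge1/2$.

Different cumulants may share inputs. There are at most $k+1$ of them, and their degrees in the inputs sum to at most $Pk$. By H\"older's inequality and hypercontractivity, the $L^2$ norm of the product is at most $(2k+1)^{Pk/2}$ times the product of the $L^2$ norms. Since $r^{\lambda-1}\sqrt{|H|/d}\le1$, inequality \eqref{eq:conn} bounds each term by
\[
(Ck)^{Ck}\,r^{1-\lambda q/2}\Bigl(r^{\lambda-1}\sqrt{|H|/d}\Bigr)^V\prod_{\text{factors}}\varphi(\ell,j).
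\]
A cumulant with at least two arguments vanishes if one of them is constant. In a nonzero term, each of the $V$ inputs therefore carries an active factor. Apply the second bound in \eqref{eq:phi} to one such factor per input, and the first bound to all other factors. The values of $\ell$ sum to $k$, so
\[
\E\|\kappa_\alpha\|_\F^2\le(Ck)^{Ck}\,r^{2-\lambda q}\Bigl(\frac{|H|}{r^\gamma d}\Bigr)^V\vartheta^{2(k-LV)_+}.
\]
For $\alpha=0$, Proposition~\ref{prop:cum} with $m=0$ gives the bound $Cr^{2-\lambda q}$.

\medskip\noindent\textbf{Step 5: Summation.}
There are at most $2^kn^V$ indices $\alpha$ with given $k$ and $V$. Put $\theta=\max\{(N/(r^\gamma d))^{1/L},\vartheta^2\}\le1$. Then $(N/(r^\gamma d))^V\vartheta^{2(k-LV)_+}\le\theta^k$. The sum in \eqref{eq:sw} is therefore at most
\[
C\,r^{2-\lambda q}\sum_{k=0}^D\bigl((CD)^C\theta\bigr)^k .
\]
With suitable constants in the hypotheses on $N$ and $D$, we have $(CD)^C\theta\le1/2$. This proves the theorem.
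\end{proof}

\subsection{Arbitrary estimators}\label{sec:it}

\begin{proof}[Proof of Theorem~\ref{thm:stat}\textup{(ii)}]
Fix $g\in G$, and let $\mathcal R_g$ be the event that some output vector satisfies $|\langle u,w_g\rangle|\ge\rho$. Since $r=o(d)$, it suffices to prove $\Pp(\mathcal R_g)=O(1/d)$.

\medskip\noindent\textbf{Step 1: The neurons outside $Hg$ do not reveal $w_g$.}
Condition on $(w_l)_{l\notin Hg}$, and let $\mathcal V$ be the orthogonal complement of their span. It is $H$-invariant, has dimension $d'\ge d/2$, and each $h\ne e$ is traceless on it. Let $v$ be the projection of $w_g$ onto $\mathcal V$. Its conditional law is invariant under the group $\mathcal K'$ of isometries of $\mathcal V$ that commute with $H$.

For $z\in\mathcal V$, let $X_z$ have columns $(hz)_{h\in H}$, and put $\Gamma_z=X_z^\top X_z$. When $\Gamma_z$ is invertible, define $z^\circ=X_z\Gamma_z^{-1/2}\mathbf 1_e$, where $\mathbf 1_e\in\R^H$ is the coordinate vector of the identity. This vector has an orthonormal $H$-orbit, and
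\[
\|z-z^\circ\|=\|(\Gamma_z^{1/2}-\Id)\mathbf 1_e\|\le\|(\Gamma_z-\Id)\mathbf 1_e\| .
\]
The group $\mathcal K'$ acts transitively on vectors with orthonormal $H$-orbit, since an equivariant isometry between subrepresentations extends to $\mathcal V$. The map $z\mapsto z^\circ$ commutes with $\mathcal K'$. Hence $z^\circ$ has the same law for every $\mathcal K'$-invariant distribution of $z$.

The matrix $\Gamma_v$ is a Schur complement of $W^\top W$, so $\|\Gamma_v-\Id\|_\op\le\eps_\ast$. Thus $\|w_g-v^\circ\|=o(1)$. For $z\sim\mathcal N(0,\Id_{\mathcal V}/d')$, we have $\E\|(\Gamma_z-\Id)\mathbf 1_e\|^2\le2|H|/d'$. So the invariant event $\|z-z^\circ\|\le\rho/4$ has probability at least $1/2$. Conditioning $z$ on this event shows that, for every fixed unit vector $u$,
\begin{equation}\label{eq:cap}
\Pp\bigl(|\langle u,w_g\rangle|\ge\rho\ \big|\ (w_l)_{l\notin Hg}\bigr)\le2\,\Pp\bigl(|\langle u,z\rangle|\ge\rho/2\bigr)\le4e^{-\rho^2d/16}.
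\end{equation}

\medskip\noindent\textbf{Step 2: Change of measure.}
Let $\Delta(x)=r^{-1/2}\sum_{h\in H}\sigma(\langle w_{hg},x\rangle)$, so that $\E\Delta^2\le C|H|/r$. Let $\Pp_g$ be the law of the experiment in which $\Delta(x_i)$ is subtracted from each label. Under $\Pp_g$, the data depend on the teacher only through $(w_l)_{l\notin Hg}$. Hence \eqref{eq:cap} gives $\Pp_g(\mathcal R_g)\le d^{O(1)}e^{-\rho^2d/16}$. Under $\Pp$,
\[
\log\frac{d\Pp}{d\Pp_g}=\sum_{i=1}^n\Bigl(\frac{\Delta(x_i)\xi_i}\tau+\frac{\Delta(x_i)^2}{2\tau^2}\Bigr).
\]
By hypercontractivity, this sum has mean and variance at most $Cn|H|/r\le Ccd$. For small $c$, Chebyshev's inequality shows that it exceeds $\rho^2d/32$ with probability $O(1/d)$. Therefore
\[
\Pp(\mathcal R_g)\le O(1/d)+e^{\rho^2d/32}\,\Pp_g(\mathcal R_g)=O(1/d).\qedhere
\]
\end{proof}

\section{Conclusion}

In this model, knowing a subgroup $H$ divides both the statistical and the low-degree sample complexity by $|H|$, and averaging over transformed inputs achieves the whole gain. The factor $r$ found by \citet{waber} is thus a property of the learning problem, while the dependence on $d^{p-1}$ is a property of their algorithm.

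Our computational results for individual directions require $\delta<1/2$ and Condition~\eqref{eq:generic}. Outside this range, separating the neurons within their span may cost more than finding the span, and we have not determined that cost. Lower bounds for noiseless labels remain open, as does the gain from symmetry for teachers with nonlinear pooling or several layers.

\end{document}
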